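\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\cF{\mathcal{F}}
\def\cG{\mathcal{G}}
\def\cH{\mathcal{H}}
\def\cB{\mathcal{B}}
\def\cN{\mathcal{N}}
\def\T{\mathsf{T}}
\def\Inf{\mathsf{I}}
\def\normal{\mathsf{N}}
\def\err{\mathsf{err}}
\def\mmse{\mathsf{mmse}}
\def\eps{\varepsilon}
\def\<{\langle}
\def\>{\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\title{The amortized cost of general first order methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Among first order methods that run for a given number of iterations, Bayes approximate message passing (AMP) has the smallest estimation error. Suppose that $r$ independent signals are observed through the same Gaussian matrix. Does it take $r$ times as many matrix-vector products to estimate all of them as to estimate one?

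We show that it does not, and that running Bayes AMP on each signal can be wasteful by an arbitrarily large factor. We characterize the optimal error for every number of signals and products, in linear regression and in low-rank matrix estimation. In noiseless regression with $\delta>1$ samples per dimension, the cost per signal is governed by the rate-distortion function of the prior, and it can be less than one iteration. For signals with a fraction $\eps$ of non-zero entries, the optimal exponential rate of convergence rises from $\log(\delta/\eps)$ for one signal to the positive root of $e^{\eps c}=1+\delta(1-e^{-c})$ for many. We also find the optimal rate in noisy problems, where the gain lies strictly between one and two.
\end{abstract}

\section{Introduction}

One data matrix often serves many estimation problems. A genotype matrix is used to predict many traits, a sensing device records many images, and a data set has several principal components. When the matrix is large, the cost of an iterative estimator is commonly measured by the number of times the matrix is applied to a vector.

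For one signal and a Gaussian matrix, this cost is known exactly. Celentano, Montanari and Wu \cite{CMW20} introduced \emph{general first order methods} (GFOMs) and proved that Bayes AMP is the best of them after any fixed number of iterations. Now consider $r$ independent regression problems with a common design. The posterior factorizes over the problems, so none of them carries information about another. The obvious procedure is to run Bayes AMP $r$ times. \emph{Do $r$ independent problems really cost $r$ times as much as one?}

The known lower bounds do not decide this. In the rank-$r$ theory of \cite{CMW20}, and in matrix-valued AMP \cite{TV23}, one iteration multiplies the data by $r$ vectors at once. When products are counted one vector at a time, this leaves a factor $r$ between the lower bound and the algorithm. We close this gap. The optimal method multiplies \emph{mixtures} of the residuals of different problems, and separates them again coordinate by coordinate.

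We work with two models. In both, the unknown $\theta\in\R^{p\times r}$ has i.i.d.\ entries from a known law $\mu$ with variance $m_0\in(0,\infty)$. All sources of randomness are independent.
\begin{description}
\item[High-dimensional regression.] We observe $X\in\R^{n\times p}$, with i.i.d.\ $\normal(0,1/n)$ entries, and $y=X\theta+\sigma w\in\R^{n\times r}$. The entries of $w$ are standard normal and $\sigma\ge0$.
\item[Low-rank matrix estimation.] We observe $X=\frac1n\lambda\theta^\top+Z$, where $\lambda\in\R^{n\times r}$ is standard normal and $Z$ has i.i.d.\ $\normal(0,1/n)$ entries. Here $\mu$ is centered, and we are given side information $\sqrt\alpha\,\theta+g$, with $\alpha>0$ and $g$ standard normal. For sparse $\mu$ this is sparse PCA with $r$ components.
\end{description}
A GFOM with $t$ iterations computes \emph{vectors} $u^s\in\R^n$ and $v^s\in\R^p$, $1\le s\le t$, and an estimate $\hat\theta\in\R^{p\times r}$:
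\begin{equation*}
u^s=Xg_s(v^1,\dots,v^{s-1};v),\qquad v^s=X^\top f_s(u^1,\dots,u^s;y,u),\qquad \hat\theta=g_*(v^1,\dots,v^t;v).
\end{equation*}
The functions are Lipschitz, do not depend on $n$, and act row-wise. The arrays $u,v$ hold any fixed number of auxiliary standard normal columns. In the low-rank model $v$ also holds the side information, and $y$ is absent. This is the class of \cite{CMW20} with iterates of width one; the additive row-wise terms allowed there can be absorbed into later functions.

We let $n,p\to\infty$ with $n/p\to\delta\in(0,\infty)$ and $r,t$ fixed. The optimal error, the number of iterations needed to reach error $D$, and the \emph{amortized cost} are
\[
\err_r(t)=\inf_{\rm GFOM}\ \lim_{n\to\infty}\frac{\|\hat\theta-\theta\|_F^2}{pr},\qquad
N_r(D)=\inf\{t:\err_r(t)\le D\},\qquad \tau(D)=\lim_{r\to\infty}\frac{N_r(D)}r .
\]
The first limit is in probability and exists by Lemma \ref{lem:se}. The last exists because $N_r$ is subadditive in $r$. Our question is whether $\tau(D)=N_1(D)$.

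Section \ref{sec:ex} explains through two examples why the answer might be negative. Section \ref{sec:main} states the results, and Section \ref{sec:app} returns to the examples. The proofs are in Section \ref{sec:proof}, with technical lemmas proved in the appendices.

\section{Two examples}\label{sec:ex}

\subsection*{Example \#1: Binary signals}

Take noiseless regression with $\theta_{jk}\in\{\pm1\}$ and $n=16p$. Bayes AMP converges very quickly here. Still, it spends at least one iteration on each signal, and $N_1(D)\to\infty$ as $D\to0$. On the other hand, an iteration returns a real number for each coordinate, at a signal-to-noise ratio that could carry more than one bit. Can we use fewer iterations than there are signals?

\subsection*{Example \#2: Compressed sensing}

Take noiseless regression where each entry of $\theta$ is non-zero with a small probability $\eps$. Late in the run, Bayes AMP shrinks the error by a factor $\delta/\eps$ per iteration. By then the support is essentially known, so only a fraction $\eps$ of the entries of each product by $X^\top$ is of any use.

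Suppose we apply $X^\top$ to the sum of the residuals of two problems. The supports barely overlap, so both estimates can be updated. However, each problem adds noise to the other, and the overlapping coordinates must be resolved later using the difference of the residuals. With many signals these costs accumulate. What is the best achievable rate?

\section{Main results}\label{sec:main}

Let $\Theta\sim\mu^{\otimes r}$ and $G\sim\normal(0,I_r)$ be independent. For $Q\succeq0$, define the error matrix
\[
M(Q)=\E\,\mathrm{Cov}(\Theta\mid Q^{1/2}\Theta+G).
\]
In particular $M(qI)=\mmse(q)I$, where $\mmse$ is the scalar minimum mean square error. The two models enter only through a function $\varphi$ and a number $q_0$:
\begin{align*}
\text{regression:}&\quad \varphi(m)=\frac{\delta}{\delta\sigma^2+m},& q_0&=0;\\
\text{low-rank:}&\quad \varphi(m)=\alpha+1-\frac{\delta}{\delta+m_0-m},& q_0&=\alpha .
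\end{align*}
The state evolution of Bayes AMP is $q_{k+1}=\varphi(\mmse(q_k))$. We apply $\varphi$ to symmetric matrices spectrally and put $\T(Q)=\varphi(M(Q))$. A \emph{chain} is a sequence of positive semidefinite $r\times r$ matrices such that
\begin{equation}\label{eq:chain}
Q_{s+1}=Q_s+a_{s+1}a_{s+1}^\top\preceq \T(Q_s),\qquad a_{s+1}\in\R^r .
\end{equation}

\begin{theorem}\label{thm:chain}
In both models, for all $r$ and $t$,
\[
\err_r(t)=\min\Big\{\tfrac1r\Tr M(Q_t):\ (Q_s)_{s\le t}\text{ is a chain with }Q_0=q_0I\Big\}.
\]
\end{theorem}

For $r=1$ the best chain is $Q_s=q_s$, and we recover the formula $\err_1(t)=\mmse(q_t)$ of \cite{CMW20}. For $r>1$ there is a direction to choose at each step, and the recursion becomes a control problem. Separate runs of Bayes AMP correspond to coordinate directions. The next three theorems analyze this control problem. Logarithms are natural.

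\subsection{Noiseless regression}

Let $R(D)$ be the rate-distortion function of $\mu$, that is, the infimum of the mutual information between $\Theta_1$ and $\tilde\Theta_1$ subject to $\E(\Theta_1-\tilde\Theta_1)^2\le D$.

\begin{theorem}\label{thm:info}
Consider regression with $\sigma=0$, $\delta>1$, and $\mu$ of bounded support. For all $D>0$ and $\eta\in(0,1)$,
\begin{equation}\label{eq:info}
\frac{2R(D)}{\log(1+\delta)}\le\tau(D)\le\frac{2R(\eta D)}{\log\delta-\log(1+\eta(\delta-1))}.
\end{equation}
In particular, $\tau(D)\le(2+o(1))R(D)/\log\delta$ as $D\to0$. The lower bound holds for all $\sigma$, $\delta$ and $\mu$.
\end{theorem}

Thus an iteration is worth between $\frac12\log\delta$ and $\frac12\log(1+\delta)$ nats per row of $\theta$. For sparse priors we find the exact value, and we do so down to the threshold of Bayes AMP, $\delta_{\rm AMP}=\sup_{q>0}q\,\mmse(q)\le1$. We use the following assumption.
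\begin{itemize}
\item[\textsf{S.}] An entry of $\theta$ is zero with probability $1-\eps$, where $\eps\in(0,1]$. Otherwise it is drawn from a bounded density with finite second moment.
\end{itemize}
Under \textsf{S}, $q\,\mmse(q)\to\eps$ as $q\to\infty$ \cite{WV11}. Hence $\delta_{\rm AMP}\ge\eps$. Moreover, if $\delta>\delta_{\rm AMP}$ and $\sigma=0$, then $q_{k+1}/q_k\to\delta/\eps$, so that $N_1(D)\sim\log(1/D)/\log(\delta/\eps)$.

\begin{theorem}\label{thm:sparse}
Consider regression under assumption \textsf{S}, with $\delta>\delta_{\rm AMP}$. Let $c_*$ be the unique positive solution of
\begin{equation}\label{eq:cstar}
e^{\eps c}=1+\delta(1-e^{-c}).
\end{equation}
\begin{enumerate}
\item[(a)] There is a constant $C$ such that $\err_r(t)\ge C^{-1}e^{-c_*t/r}$ for all $r$, $t$ and $\sigma$.
\item[(b)] For each $c\in(0,c_*)$ there are $r_0$ and $C$ such that $\err_r(t)\le C(e^{-ct/r}+\sigma^2)$ for all $r\ge r_0$ and all $t,\sigma$.
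\end{enumerate}
Consequently, if $\sigma=0$, then $\tau(D)\sim\log(1/D)/c_*$ as $D\to0$.
\end{theorem}

\subsection{Noisy regression and low-rank matrix estimation}

In regression with $\sigma>0$, and in the low-rank model, $q_k$ increases strictly to a finite limit $q_*$. The error of Bayes AMP tends to $m_*=\mmse(q_*)$, and the question is how fast $m_*$ can be approached. Let $\mathsf v=\Var(\Theta_1\mid\sqrt{q_*}\,\Theta_1+G_1)$ be the posterior variance, and set
\[
\rho_0=|\varphi'(m_*)|\,(\E\mathsf v)^2,\qquad \rho_1=|\varphi'(m_*)|\Var(\mathsf v),\qquad\rho=\rho_0+\rho_1 .
\]
Since $\mmse'(q_*)=-\E\mathsf v^2$, the number $\rho\le1$ is the slope of state evolution at $q_*$. Therefore $\err_1(t)-m_*=\rho^{t+o(t)}$ when $\rho<1$.

\begin{theorem}\label{thm:noisy}
Consider regression with $\sigma>0$, or low-rank matrix estimation. Assume that $\mu$ has bounded support and that $\rho<1$. Let $\kappa_*$ be the unique positive solution of
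\begin{equation}\label{eq:kstar}
\rho_0e^{\kappa}+\rho_1\frac{e^\kappa-1}{\kappa}=1 .
\end{equation}
\begin{enumerate}
\item[(a)] For every $r$, $\err_r(t)-m_*\ge e^{-\kappa_*t/r-o(t)}$ as $t\to\infty$.
\item[(b)] For each $c\in(0,\kappa_*)$ and every large enough $r$, $\err_r(t)-m_*=O(e^{-ct/r})$ as $t\to\infty$.
\item[(c)] We have $\log(1/\rho)<\kappa_*<2\log(1/\rho)$.
\end{enumerate}
\end{theorem}

The gain comes from $\rho_1$, which measures how unevenly the uncertainty is spread over the coordinates.

\subsection{Discussion}

The optimality of Bayes AMP has been extended to non-separable methods \cite{MW24} and to polynomial estimators of constant and growing degree \cite{MW25,FJSW26}. Our results agree with this picture. By Lemma \ref{lem:compare}, mixing never improves the limiting error. It reduces the number of products needed to approach that error.

The closest algorithmic precedent that we know is due to Hsu, Kakade, Langford and Zhang \cite{HKLZ09}. They reduce the number of regression problems by regressing on random combinations of sparse labels, treating the solver as a black box. In numerical linear algebra, Meyer, Musco and Musco \cite{MMM24} show that single-vector Krylov methods compete with block methods, with a dependence on spectral gaps. Lower bounds on matrix-vector products for eigenvectors and linear systems appear in \cite{SER18,DEM26}. Our signals are identically distributed, and the gain is produced by the nonlinearities. The constant $\frac12\log(1+\delta)$ is the capacity of a Gaussian channel, and transmitting the current estimation error over such a channel is the idea of Schalkwijk and Kailath \cite{SK66}.

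The lower bound in Theorem \ref{thm:chain} adapts the orthogonalization argument of Montanari and Wu \cite{MW24}. Lemma \ref{lem:block} is a one-sided version, for adaptively scaled measurements, of a relation between information increments and mean square error due to Reeves and Pfister \cite{RP19}. The resolvent approximation behind Lemma \ref{lem:basis} is of a type familiar from free probability \cite{TCSV10}. The main new steps are the realization of every chain by a GFOM, the determinant arguments that bound all chains, and the cyclic chains that meet these bounds.

We count products, and this need not reflect running time on hardware that favors block multiplication. The row-wise work is $O(n+p)$ per iteration, but its constant may be exponential in $r$. We leave open nonlinear links, non-Gaussian $\lambda$, and the exact constant in Theorem \ref{thm:info} for discrete priors.

\section{Applying the general bounds}\label{sec:app}

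\subsection*{Example \#1: Binary signals}

If $\mu$ has finite support and entropy $H$, then $R(D)$ increases to $H$ as $D\to0$. Letting $\eta\to0$ in \eqref{eq:info} gives the following.

\begin{corollary}
For such $\mu$, with $\sigma=0$ and $\delta>1$,
\[
\frac{2H}{\log(1+\delta)}\le\sup_{D>0}\tau(D)\le\frac{2H}{\log\delta}.
\]
\end{corollary}

For uniform signs and $n=16p$, the two sides are $0.489\ldots$ and $0.5$. Half an iteration per signal suffices for any accuracy, once there are enough signals.

\subsection*{Example \#2: Compressed sensing}

\begin{corollary}\label{cor:cs}
Assume \textsf{S}, $\sigma=0$ and $\delta>\delta_{\rm AMP}$.
\begin{enumerate}
\item[(a)] As $D\to0$, $N_1(D)/\tau(D)\to c_*/\log(\delta/\eps)$. This ratio equals $1$ if $\eps=1$ and exceeds $1$ otherwise. For fixed $\delta$ and $\eps\to0$, it is asymptotic to $\log(1+\delta)/(\eps\log(1/\eps))$.
\item[(b)] If $z>1$ and $\eps^2z^2+2\eps(1-\eps)z^2/(1+z)<\delta$, then $\err_2(t)=O(z^{-t})$.
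\end{enumerate}
\end{corollary}

For part (a), evaluate \eqref{eq:cstar} at $c=\log(\delta/\eps)$. The left side is $(\delta/\eps)^\eps$ and the right side is $1+\delta-\eps$. By Bernoulli's inequality the left side is smaller, so $c<c_*$, except that equality holds for $\eps=1$. As $\eps\to0$ we get $c_*\to\infty$, and hence $\eps c_*\to\log(1+\delta)$. Part (b) is proved in Section \ref{sec:sparse}.

Soft thresholding gives $\delta_{\rm AMP}\le\eps(1+a^2)+\E(|G_1|-a)_+^2$ for all $a>0$. So the corollary applies at any fixed $\delta$ once $\eps$ is small, and in particular to $\delta=0.5$, $\eps=0.01$. There $\log(\delta/\eps)\approx3.9$ and $c_*\approx40.5$. With only two signals, the error already shrinks by a factor $23$ per iteration, against $\sqrt{50}\approx7.1$ for alternating runs of Bayes AMP.

\section{Proof of main results}\label{sec:proof}

We write $\|\cdot\|$ for the Euclidean and operator norms. The map $M$ is decreasing in the semidefinite order. It is continuous, as one sees by truncating $\Theta$ and noting that the law of $(\Theta,Q^{1/2}\Theta+G)$ is continuous in total variation. By monotonicity and comparison with the best linear estimator,
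\begin{equation}\label{eq:Mbounds}
0\prec\mmse(\|Q\|)I\preceq M(Q)\preceq(Q+m_0^{-1}I)^{-1}.
\end{equation}
The function $\varphi$ is a decreasing M\"obius map with no pole on the spectra that occur. Hence $\varphi$ and $\varphi^{-1}$ reverse the semidefinite order and preserve the rank of differences. In particular $\T$ is increasing.

\subsection{Reduction of GFOMs to chains}

The empirical law of the rows of all vectors computed by a GFOM converges (Appendix \ref{app:se}). Each vector thus has a \emph{limit}, which is a square integrable random variable. The limits of $\theta$ and $v$ are $\Theta$ and $V$.

Stop the method at any point, after $s$ products by $X^\top$. Let $\cF$ be the span of the limits of the vectors it has multiplied by $X$. Let $\Pi$ be the orthogonal projection onto $\cF$, and put
\[
\Sigma=\E[(\Theta-\Pi\Theta)(\Theta-\Pi\Theta)^\top].
\]
Apply Gram--Schmidt to the limits of the vectors multiplied by $X^\top$ to get $U_1,\dots,U_s$, with $U_k=0$ in case of linear dependence.

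\begin{lemma}\label{lem:normal}
There are vectors $a_k\in\R^r$, each fixed at the $k$-th product by $X^\top$, with the following properties.
\begin{enumerate}
\item[(a)] Let $Y_k=a_k^\top\Theta+G_k$ if $U_k\ne0$, and $Y_k=0$ otherwise. Here the $G_k$ are suitable independent standard normal variables, independent of $(\Theta,V)$. Then $(Y_1,\dots,Y_s,V)$ and the limit of $(v^1,\dots,v^s,v)$ are Lipschitz functions of each other.
\item[(b)] There is a random vector $\Psi\in\R^r$ such that $\E[\Psi\Psi^\top]=\varphi(\Sigma)-q_0I$ and $a_k=\E[U_k\Psi]$ for all $k\le s$. It is a Lipschitz function of the limit of $(y,u,u^1,u^2,\dots)$ computed so far. It is independent of the limit of $u$, and it changes only at products by $X$.
\end{enumerate}
\end{lemma}

Lemma \ref{lem:normal} is proved in Appendix \ref{app:se}. We also need an interpolation property of rank-one updates.

\begin{lemma}\label{lem:interp}
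If $Q\preceq P\preceq\bar P$ and $Q+aa^\top\preceq\bar P$, then $Q+aa^\top\preceq P+bb^\top\preceq\bar P$ for some vector $b$.
\end{lemma}
\begin{proof}
Two positive semidefinite matrices can be diagonalized by a common congruence. So write $\bar P-P=LD_1L^\top$ and $\bar P-Q-aa^\top=LD_2L^\top$, with $L$ invertible and $D_1,D_2\succeq0$ diagonal. Since $L(D_1-D_2)L^\top\preceq aa^\top$, at most one entry of $D_1-D_2$ is positive. Take $bb^\top=L(D_1-D_2)_+L^\top$. Then $\bar P-P-bb^\top=L\min(D_1,D_2)L^\top$, which lies between $0$ and $LD_2L^\top$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:chain}]
\emph{Lower bound.} Given a GFOM, put $Q_s=q_0I+\sum_{k\le s}a_ka_k^\top$. By Lemma \ref{lem:normal}(a), any estimator of $\Theta$ based on the limit of $(v^1,\dots,v^s,v)$ has error matrix at least $M(Q_s)$. Just after the $s$-th product by $X^\top$, the elements of $\cF$ depend only on the first $s-1$ such products. Therefore $\Sigma\succeq M(Q_{s-1})$. Bessel's inequality and Lemma \ref{lem:normal}(b) give
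\[
Q_s\preceq\varphi(\Sigma)\preceq\T(Q_{s-1}).
\]
So $(Q_s)$ is a chain, and the error is at least $\Tr M(Q_t)/r$.

\emph{Upper bound.} Chains are exactly the sequences with $a_{s+1}=(\T(Q_s)-Q_s)^{1/2}z_s$ and $\|z_s\|\le1$. The square root exists because $Q_s\preceq\T(Q_{s-1})\preceq\T(Q_s)$. By compactness, the minimum in the theorem is attained. Keep the optimal $z_s$ and replace $\T(Q)$ by $\varphi(M(Q)+\eta I)$, with $\eta>0$ small. The resulting sequence converges to the optimal chain as $\eta\to0$, so it suffices to realize this sequence.

Suppose that $s$ iterations have produced $a_1,\dots,a_s$, with $U_1,\dots,U_s$ orthonormal. Lipschitz functions are dense in $L^2$, so some Lipschitz function of $(Y_1,\dots,Y_s,V)$ estimates $\Theta$ with error matrix at most $M(Q_s)+\eta I$. Adjoining its components to $\cF$ would give a projection $\Pi^+$ and a residual matrix $\Sigma^+$ such that
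\[
Q_s\preceq\varphi(\Sigma)\preceq\varphi(\Sigma^+),\qquad Q_{s+1}\preceq\varphi(\Sigma^+).
\]
Apply Lemma \ref{lem:interp} and then $\varphi^{-1}$. We obtain $b$ with $bb^\top\preceq\Sigma-\Sigma^+$ and $Q_{s+1}\preceq\varphi(\Sigma-bb^\top)$. With $\dagger$ denoting the pseudoinverse, let
\[
F=b^\top(\Sigma-\Sigma^+)^\dagger(\Pi^+\Theta-\Pi\Theta).
\]
Then $F\perp\cF$, $\E F^2\le1$ and $\E[F\Theta]=b$. Multiply $X$ by the vector with limit $F$. The new residual matrix $\Sigma'$ is at most $\Sigma-bb^\top$, so $Q_{s+1}\preceq\varphi(\Sigma')$.

With the updated $\Psi$, the vector $\Psi^\perp=\Psi-\sum_{k\le s}a_kU_k$ has second moment matrix $\varphi(\Sigma')-Q_s\succeq a_{s+1}a_{s+1}^\top$. Hence $U=a_{s+1}^\top(\varphi(\Sigma')-Q_s)^\dagger\Psi^\perp$ is orthogonal to $U_1,\dots,U_s$ and satisfies $\E U^2\le1$ and $\E[U\Psi]=a_{s+1}$. Add a multiple of an unused auxiliary column to make its norm one, and multiply by $X^\top$. This produces $a_{s+1}$. After $t$ iterations, output a Lipschitz approximation of the posterior mean.
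\end{proof}

The next lemma lets us change the starting point of a chain.

\begin{lemma}\label{lem:compare}
Fix $k\ge0$.
\begin{enumerate}
\item[(a)] Some chain goes from $q_0I$ to $q_kI$ in $kr$ steps. Every chain started at $q_kI$ satisfies $Q_s\preceq q_{k+s}I$.
\item[(b)] For every chain with $Q_0\preceq q_kI$, there is a chain with $P_0=q_kI$ and $P_s\succeq Q_s$ for all $s$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), raise the diagonal entries from $q_j$ to $q_{j+1}$ one at a time. Both claims then follow because $\T$ is increasing. For (b), apply Lemma \ref{lem:interp} inductively with $P=P_s$ and $\bar P=\T(P_s)$.
\end{proof}

\subsection{The information carried by an iteration}

Let $\Inf(Q)$ be the mutual information between $\Theta$ and $Q^{1/2}\Theta+G$. The chain rule and the Gaussian bound on entropy give
\begin{equation}\label{eq:incr}
2\Inf(Q+aa^\top)-2\Inf(Q)\le\log(1+a^\top M(Q)a).
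\end{equation}
The next lemma says that a small block of random directions nearly attains this bound, unless it makes the error drop by a constant. It is proved in Appendix \ref{app:block}.

\begin{lemma}\label{lem:block}
Let $\mu$ have bounded support, and fix $\delta>1$ and $D,\beta>0$. There is $\zeta>0$ such that the following holds for every small enough $\kappa>0$, every $L<\infty$, and all large enough $r$, with $b=\lfloor\kappa r\rfloor$. If $\|Q\|\le L$ and $\Tr M(Q)\ge rD$, then there is $A\in\R^{b\times r}$ with $AM(Q)A^\top\preceq(\delta-1)I$ and $\|A\|^2\le(\delta-1)/D$ such that
\[
\Tr M(Q+A^\top A)\le\Tr M(Q)-\zeta r\qquad\text{or}\qquad 2\Inf(Q+A^\top A)-2\Inf(Q)\ge b(\log\delta-\beta).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:info}]
In regression, \eqref{eq:chain} implies $a_{s+1}^\top M(Q_s)a_{s+1}\le\delta$. Thus $2\Inf(Q_t)\le t\log(1+\delta)$ by \eqref{eq:incr}. By Shannon's converse, error $D$ requires $\Inf(Q_t)\ge rR(D)$. This proves the lower bound.

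For the upper bound, start from $Q=0$. While $\Tr M(Q)>rD$, append the rows of the matrix $A$ from Lemma \ref{lem:block}, one at a time. This gives a chain, because $Q+A^\top A\preceq\delta M(Q)^{-1}=\T(Q)$ by \eqref{eq:Mbounds}. At most $m_0/\zeta$ blocks satisfy the first alternative. So, after blocks totaling $t$ rows,
\[
2\Inf(Q_t)\ge(t-bm_0/\zeta)(\log\delta-\beta).
\]
Now pass each $\Theta_j$ independently through a test channel for $R(\eta D)$, obtaining $\tilde\Theta$. Every appended row $a$ satisfies $\E\Var(a^\top\Theta\mid\tilde\Theta)\le\|a\|^2\eta D\le\eta(\delta-1)$. Revealing $\tilde\Theta$ first and using the chain rule,
\[
2\Inf(Q_t)\le2rR(\eta D)+t\log(1+\eta(\delta-1)).
\]
Combining the two displays gives
\[
\frac tr\big[\log\delta-\beta-\log(1+\eta(\delta-1))\big]\le2R(\eta D)+\frac{\kappa m_0\log\delta}{\zeta}.
\]
For small $\beta$ the bracket is positive. The number of blocks is then bounded independently of $r$ and $L$, so one value of $L$ serves throughout. The construction therefore stops, with error at most $D$ and with $t$ obeying the last display. Let $r\to\infty$, then $\kappa\to0$, then $\beta\to0$ to obtain \eqref{eq:info}.

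Finally, describing the residual of a test channel by a Gaussian one shows that $R(\eta D)\le R(D)+\frac12\log(1/\eta)$. Hence $R(\eta D)/R(D)\to1$ as $D\to0$, whether or not $R$ is bounded. Letting $\eta\to0$ proves the remaining claim.
\end{proof}

\subsection{Sparse signals}\label{sec:sparse}

Put $\psi(c)=\log(1+\delta(1-e^{-c}))$. On $[0,\infty)$ this function is increasing, bounded and strictly concave, with $\psi(0)=0$ and $\psi'(0)=\delta>\eps$. So $\psi(c)=\eps c$ has a unique positive root $c_*$, and $\beta=\psi'(c_*)/\eps$ lies in $(0,1)$.

The lower bound compares information with $\log\det Q$. A step can be very informative only if it increases the determinant a great deal, while a large determinant forces a large total information.

\begin{proof}[Proof of Theorem \ref{thm:sparse}(a)]
Here $C$ depends only on $\mu$ and $\delta$. We first show that, for $P\succ0$ and $D=\Tr M(P)/r$,
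\begin{equation}\label{eq:two}
2\Inf(P)\ge\eps\log\det P-Cr,\qquad 2\Inf(P)\ge\eps r\log(1/D)-Cr .
\end{equation}
Let $S$ be the support of $\Theta$ and $Y=P^{1/2}\Theta+G$. With $h$ denoting differential entropy,
\[
\Inf(P)\ge h(\Theta_S\mid S)-h(\Theta_S\mid Y,S)\ge-Cr-h(\Theta_S\mid Y,S).
\]
The least squares error on $S$ is $\normal(0,(P_{SS})^{-1})$, so $2h(\Theta_S\mid Y,S)\le Cr-\E\log\det P_{SS}$. Write $\det P_{SS}$ as the product of its Cholesky pivots. The pivot at $j\in S$ is at least the $j$-th pivot of $P$, because fewer coordinates are eliminated. Thus $\E\log\det P_{SS}\ge\eps\log\det P$, which gives the first inequality. For the second, bound the entropy by a Gaussian cross-entropy:
\[
2h(\Theta_S\mid Y,S)\le\E\sum_{j\in S}\Big[\log(2\pi D)+\frac{(\Theta_j-\E[\Theta_j\mid Y])^2}{D}\Big]\le\eps r\log(2\pi D)+r .
\]

A chain for $\sigma>0$ is also a chain for $\sigma=0$, so assume $\sigma=0$. By Lemma \ref{lem:compare}(b), it suffices to consider chains $(P_s)$ with $P_0=q_1I$. Consider a step $P_{s+1}=P_s+aa^\top$, and let $c_s=\log(\det P_{s+1}/\det P_s)$. Condition \eqref{eq:chain} says that $M(P_s)\preceq\delta P_{s+1}^{-1}$. Therefore
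\[
a^\top M(P_s)a\le\delta\,a^\top P_{s+1}^{-1}a=\delta(1-e^{-c_s}).
\]
By \eqref{eq:incr} and the tangent line to $\psi$ at $c_*$, this step increases $2\Inf$ by at most $\psi(c_s)\le(1-\beta)\eps c_*+\beta\eps c_s$. Sum over $s$ and use the first inequality in \eqref{eq:two}:
\[
2\Inf(P_t)\le Cr+(1-\beta)\eps c_*t+\beta\eps\log\det P_t\le Cr+(1-\beta)\eps c_*t+2\beta\,\Inf(P_t).
\]
Hence $2\Inf(P_t)\le\eps c_*t+Cr$. The second inequality in \eqref{eq:two} now gives $\log(1/D)\le c_*t/r+C$.
\end{proof}

The matching chain cycles through an orthonormal basis $o_0,\dots,o_{r-1}$ of $\R^r$. With indices modulo $r$, define
\begin{equation}\label{eq:cyclic}
B_s(c)=\sum_{k=0}^{r-1}e^{ck/r}o_{s+k}o_{s+k}^\top,\qquad\text{so that}\qquad e^{c/r}B_{s+1}(c)=B_s(c)+(e^c-1)o_so_s^\top .
\end{equation}
For $B\succ0$ and $S\subseteq[r]$, let $H_S$ be the $r\times r$ matrix that equals $(B_{SS})^{-1}$ on $S\times S$ and vanishes elsewhere. Put $M_\infty(B)=\E H_S$, where $S$ contains each index independently with probability $\eps$. The next two lemmas are proved in Appendix \ref{app:sparse}.

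\begin{lemma}\label{lem:highsnr}
Under \textsf{S}, $\limsup_{x\to\infty}x\|M(xB)\|\le\|M_\infty(B)\|$ for each $B\succ0$.
\end{lemma}

\begin{lemma}\label{lem:basis}
For each $c>0$ there are orthonormal bases of $\R^r$ such that, as $r\to\infty$,
\[
\max_s\|M_\infty(B_s(c))\|\longrightarrow\frac{e^{\eps c}-1}{e^c-1}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:sparse}(b) and Corollary \ref{cor:cs}(b)]
For $c>0$, the inequality $c<c_*$ is equivalent to $(e^{\eps c}-1)/(e^c-1)<\delta e^{-c}$. By Lemma \ref{lem:basis}, for some $\eta>0$ and each $r\ge r_0$ there is a basis with
\begin{equation}\label{eq:cond}
\max_s\|M_\infty(B_s(c))\|\le\delta e^{-c}-2\eta .
\end{equation}
Fix such an $r$. Put $x_s=x_0e^{cs/r}$ and $Q_s=x_sB_s(c)$. By \eqref{eq:cyclic}, the increments are positive semidefinite of rank one, and $Q_{s+1}\preceq x_se^cI$. By Lemma \ref{lem:highsnr}, if $x_0$ is large then $x_s\|M(Q_s)\|\le\delta e^{-c}-\eta$ for all $s$. As long as $\delta\sigma^2x_s\le\eta$, it follows that
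\[
\T(Q_s)\succeq\frac{\delta}{\delta\sigma^2+\|M(Q_s)\|}\,I\succeq x_se^cI\succeq Q_{s+1}.
\]
So $(Q_s)$ is a chain up to the first $s$ with $\delta\sigma^2x_s>\eta$. Its error at step $s$ is at most $1/x_s$, by \eqref{eq:Mbounds}.

For $\sigma=0$ we have $q_{k+1}\ge(\delta/\delta_{\rm AMP})q_k$, so $q_k>x_0e^c$ for some $k$. By continuity the same holds for all $\sigma\le\sigma_0$, for some $\sigma_0>0$. Then $Q_0\preceq q_kI$, and Lemma \ref{lem:compare} gives
\[
\err_r(kr+s)\le\max(1/x_s,\ \delta\sigma^2/\eta).
\]
For $\sigma>\sigma_0$ or $t<kr$, use $\err_r(t)\le m_0$. This proves the claim with a constant depending on $r$. To remove this dependence, split the signals into groups with sizes in $[r_0,2r_0)$, and give $\lfloor tr'/r\rfloor$ iterations to a group of size $r'$.

For $r=2$, take the basis $(1,\pm1)/\sqrt2$ and $z=e^{c/2}$. Both diagonal entries of $B=B_s(c)$ equal $(1+z)/2$, so
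\[
M_\infty(B)=\eps^2B^{-1}+\frac{2\eps(1-\eps)}{1+z}\,I .
\]
The hypothesis of Corollary \ref{cor:cs}(b) therefore gives \eqref{eq:cond}, and the same argument applies.
\end{proof}

\subsection{Convergence to a noisy fixed point}

Write $Q=q_*I-E$, and put $\Phi(E)=q_*I-\T(Q)$ and $\Delta(E)=M(Q)-m_*I$. Condition \eqref{eq:chain} becomes
\[
E_{s+1}=E_s-a_{s+1}a_{s+1}^\top\succeq\Phi(E_s).
\]
Let $\diag E$ be the diagonal part of $E$. A chain may be badly conditioned, so we need a linearization whose error is small relative to $\diag E$. It is proved in Appendix \ref{app:lin}.

\begin{lemma}\label{lem:lin}
Fix $r$ and $\eta>0$. There are $\zeta\in(0,q_*)$ and $C$ such that, whenever $0\preceq E\preceq\zeta I$,
\[
\rho_0E+(\rho_1-\eta)\diag E\preceq\Phi(E)\preceq\rho_0E+(\rho_1+\eta)\diag E,\qquad C^{-1}\Phi(E)\preceq\Delta(E)\preceq C\Phi(E).
\]
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:noisy}]
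We begin with (c). As a function of the observation, $\mathsf v$ is continuous and positive. It is integrable over $\R$, since it is proportional to the derivative of the bounded posterior mean. So it is not constant, and $\rho_0,\rho_1>0$. The left side of \eqref{eq:kstar} increases from $\rho$ to infinity, and it lies strictly between $\rho e^{\kappa/2}$ and $\rho e^\kappa$. This proves (c) and the uniqueness of $\kappa_*$.

(a) Take $\eta<\rho_1$, put $\rho'=\rho_1-\eta$, and choose $k$ with $q_*-q_k\le\zeta$. By Lemma \ref{lem:compare}, it suffices to consider chains with $E_0=(q_*-q_k)I$, and these satisfy $0\prec E_s\preceq\zeta I$. For a step $E_{s+1}=E_s-aa^\top$, define
\[
c_s=\log\frac{\det E_s}{\det E_{s+1}},\qquad x=a^\top E_s^{-1}a=1-e^{-c_s},\qquad d_s=a^\top(\diag E_s)^{-1}a .
\]
Suppose $a\ne0$, and test the inequality $E_{s+1}\succeq\rho_0E_s+\rho'\diag E_s$ on $z=E_s^{-1}a$. By Cauchy--Schwarz, $z^\top(\diag E_s)z\ge x^2/d_s$. So $x-x^2\ge\rho_0x+\rho'x^2/d_s$. This gives $\rho_0e^{c_s}<1$ and
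\[
d_s\ge\chi(c_s),\qquad\text{where }\ \chi(c)=\frac{\rho'(e^c-1)}{1-\rho_0e^c}.
\]
Both conclusions also hold if $a=0$. On the other hand, $d_s\le\log\det\diag E_s-\log\det\diag E_{s+1}$, because $b\le-\log(1-b)$ for $b\in[0,1)$. Since $E_0$ is diagonal, Hadamard's inequality $\det E_t\le\det\diag E_t$ gives $\sum_{s<t}d_s\le\sum_{s<t}c_s$.

The function $\chi$ is convex, being a product of non-negative increasing convex functions. So the average $\bar c$ of $c_0,\dots,c_{t-1}$ satisfies $\chi(\bar c)\le\bar c$. This means $\bar c\le\kappa'$, where $\kappa'$ solves \eqref{eq:kstar} with $\rho'$ in place of $\rho_1$. Therefore
\[
\frac1r\Tr\Delta(E_t)\ge\frac{\rho_0}{Cr}\Tr E_t\ge\frac{\rho_0}{C}(\det E_t)^{1/r}\ge\frac{\rho_0}{C}(q_*-q_k)e^{-\kappa't/r}.
\]
Since $\kappa'\to\kappa_*$ as $\eta\to0$, part (a) follows.

(b) Choose $\eta>0$ so that
\[
\rho_0e^c+(\rho_1+\eta)\Big(\frac{e^c-1}c+\eta e^c\Big)\le1 .
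\]
For a uniformly random basis, each diagonal entry of $B_s(-c)$ is a $2$-Lipschitz function of the basis, with mean $(1-e^{-c})/c+O(1/r)$. Apply the concentration bound \eqref{eq:GM} to all $r^2$ of these entries. For large $r$, it shows that some basis satisfies $\diag B_s(-c)\preceq((1-e^{-c})/c+\eta)I$ for all $s$.

Put $\zeta_s=\zeta e^{-cs/r}$ and $E_s=\zeta_sB_s(-c)$. By \eqref{eq:cyclic}, $E_s-E_{s+1}$ is positive semidefinite of rank one. Also $E_s\preceq e^cE_{s+1}$ and $\zeta_sI\preceq e^cE_{s+1}$. Lemma \ref{lem:lin} and the choice of $\eta$ now give $\Phi(E_s)\preceq E_{s+1}$. Thus $q_*I-E_s$ is a chain, with error $m_*+O(\zeta_s)$. It starts below $q_kI$ for some $k$, so Lemma \ref{lem:compare} completes the proof.
\end{proof}

\appendix

\section{State evolution and the proof of Lemma \ref{lem:normal}}\label{app:se}

We use the following form of state evolution. It comes from the conditioning technique of \cite{Bol14,BM11}, and we include the short argument.

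\begin{lemma}\label{lem:se}
Let $Z\in\R^{n\times p}$ have i.i.d.\ $\normal(0,1/n)$ entries. Start from two arrays with $n$ and $p$ i.i.d.\ square integrable rows, independent of each other and of $Z$. Perform a fixed finite sequence of row-wise Lipschitz maps and products $Zf$, $Z^\top u$. Then, on each side, the joint empirical law of the rows converges in $W_2$, in probability.

Let $F,U$ be the limits of $f,u$. Let $(F_l)$ and $(U_k)$ be orthonormal bases of the spans of the limits of the vectors multiplied earlier by $Z$ and by $Z^\top$. Then the limits of $Zf$ and $Z^\top u$ are
\begin{equation}\label{eq:se}
\cG F+\delta^{-1}\sum_k\E[F\,\cH U_k]\,U_k\qquad\text{and}\qquad\cH U+\delta\sum_l\E[U\,\cG F_l]\,F_l .
\end{equation}
Here $\cG$ and $\cH$ are linear maps into centered Gaussian families independent of the initial rows, with $\E[\cG F\,\cG F']=\E[FF']/\delta$ and $\E[\cH U\,\cH U']=\E[UU']$.
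\end{lemma}
\begin{proof}
We use induction on the number of operations. Since $\|Z\|=O_P(1)$, changing a vector by $o_P(\sqrt n)$ changes all later vectors by $o_P(\sqrt n)$. By linearity, we may replace each multiplied vector by its normalized Gram--Schmidt residual, with deterministic coefficients computed from the limits. We omit the product when the residual has limit zero. This is consistent with \eqref{eq:se}, because each new Gaussian variable $\cH U_k$ or $\cG F_l$ is independent of all earlier variables on its side.

Let $P_f$ and $P_u$ project onto the vectors $f_l$ and $u_k$ multiplied so far. Given the past, $P_u^\perp ZP_f^\perp$ is distributed as $P_u^\perp\tilde ZP_f^\perp$, with $\tilde Z$ an independent copy of $Z$. A new vector $f$ has $\|f\|^2/p\to1$ and $\|P_ff\|=o_P(\sqrt p)$. Hence
\[
Zf=\sum_k\frac{\<Z^\top u_k,f\>}{n}\,u_k+\delta^{-1/2}\tilde g+o_P(\sqrt n),
\]
with $\tilde g$ standard normal and independent of the past. Since $F\perp F_l$ for all $l$, the $k$-th coefficient tends to $\E[F\,\cH U_k]/\delta$. Appending an independent Gaussian column and applying Lipschitz maps both preserve $W_2$ convergence. Products by $Z^\top$ are treated in the same way.
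\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:normal}]
Let $\cB$ be the $\sigma$-algebra generated by the limits of $y,u$ and the vectors $u^k$ computed so far. We construct $\Psi$ with the second moment and dependence properties in (b), together with two more properties:
\begin{enumerate}
\item[(i)] $\Psi$ is a martingale as $\cB$ grows.
\item[(ii)] Multiplying $X^\top$ by a vector with $\cB$-measurable limit $U$ yields the limit $\Theta^\top\E[U\Psi]+\cH U$ plus an element of $\cF$.
\end{enumerate}
By (i), $a_k=\E[U_k\Psi]$ does not change at later times. By (ii), with $G_k=\cH U_k$, the limit of $v^k$ is a linear combination of $Y_1,\dots,Y_k$ plus an element of $\cF$. The coefficient of $Y_k$ is non-zero if $U_k\neq0$. Elements of $\cF$ are Lipschitz functions of earlier limits, so (a) follows by induction.

\emph{Regression.} Apply Lemma \ref{lem:se} with $Z=X$, starting with the $r$ products that form $X\theta$. The limit of $y$ is $\cG\Theta+\sigma W$, where $W\sim\normal(0,I_r)$. By \eqref{eq:se}, $\cB$ is generated by this vector, the auxiliary variables and $\cG\cF$. Also, each element of $\cG\cF$ is a Lipschitz function of the available limits.

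Put $\Xi=\Theta-\Pi\Theta$ and $N=\cG\Xi+\sigma W$. Then $N$ is the limit of $y$ minus $\cG\Pi\Theta$. It is Gaussian with covariance $\sigma^2I+\Sigma/\delta=\varphi(\Sigma)^{-1}$, and it is independent of $\cG\cF$ and the auxiliary variables. Here $\Sigma\succ0$, by \eqref{eq:Mbounds} and part (a) at earlier times. Define $\Psi=\varphi(\Sigma)N$, which has second moment $\varphi(\Sigma)$.

Gaussian conditioning gives $\E[\cG\Xi\mid\cB]=\Sigma\Psi/\delta$. The limits multiplied by $X$ span the orthogonal sum of $\cF$ and $\mathrm{span}(\Xi)$. The second summand contributes
\[
\delta\,\Xi^\top\Sigma^{-1}\E[U\,\cG\Xi]=\Xi^\top\E[U\Psi]
\]
to \eqref{eq:se}, which proves (ii). If $\cF$ is enlarged, the new vector $N'$ is independent of the old $\cG\cF$ and the auxiliary variables, and $\E[N'N^\top]=\varphi(\Sigma')^{-1}$. Thus $\E[\Psi'\mid\cB]=\Psi$, which is (i).

\emph{Low-rank estimation.} Let $\Lambda\sim\normal(0,I_r)$ be the limit of $\lambda$. In $Xf=Zf+\lambda(\theta^\top f/n)$ we may replace $\theta^\top f/n$ by its limit $\E[F\Theta]/\delta$, and likewise for $X^\top$. So Lemma \ref{lem:se} applies. It shows that $\cB$ is generated by the auxiliary variables and by
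\[
\cG F_l+\Lambda^\top b_l/\delta,\qquad b_l=\E[F_l\Theta],
\]
where $(F_l)$ is an orthonormal basis of $\cF$. These variables are Lipschitz functions of the available limits. Let $\Psi=\E[\Lambda\mid\cB]$, which is linear in them and satisfies (i). Since $\sum_lb_lb_l^\top=m_0I-\Sigma$,
\[
\E[\Psi\Psi^\top]=I-\big(I+(m_0I-\Sigma)/\delta\big)^{-1}=\varphi(\Sigma)-\alpha I .
\]
A product by $X^\top$ has limit $\Theta^\top\E[U\Lambda]+\cH U$ plus an element of $\cF$. This is (ii), because $\E[U\Lambda]=\E[U\Psi]$.
\end{proof}

\section{Random blocks of measurements (Lemma \ref{lem:block})}\label{app:block}

In this appendix, constants $C$ depend only on $\mu,D,\delta$. Fix a small $\eta>0$. Put $s=\delta-1-\eta$ and $m=\Tr M(Q)/r\ge D$, and let $A$ have i.i.d.\ $\normal(0,s/(mr))$ entries.

For a standard normal $b\times r$ matrix $A_0$ and $K\succeq0$, the Chevet--Gordon inequality states that $\E\|A_0K^{1/2}\|\le\sqrt{\Tr K}+\sqrt{b\|K\|}$. Use it with $K=M(Q)\preceq m_0I$ and with $K=I$, together with Gaussian concentration. For small $\kappa$, both required bounds on $A$ then hold with probability $1-o(1)$.

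\emph{Concentration of information.} Let $H$ have $O(r)$ rows and bounded norm. The information density of the channel $\Theta\mapsto H\Theta+G$ is
\[
\Big(\tfrac12\|H\Theta\|^2+\<G,H\Theta\>\Big)-\log\int e^{\<H\Theta+G,H\vartheta\>-\|H\vartheta\|^2/2}\,\mu^{\otimes r}(d\vartheta).
\]
This is a difference of two functions that are convex in $\Theta$, with gradients in $(\Theta,G)$ of norm $O(\sqrt r+\|G\|)$. The Poincar\'e inequality $\Var f\le C\,\E\|\nabla f\|^2$ holds for Gaussian variables, and for convex functions of independent bounded variables \cite[Chapter 3]{BLM13}. So the information density has variance $O(r)$.

Let $Y=Q^{1/2}\Theta+G$ and $Y'=A\Theta+G'$. Let $\pi$ and $\pi'$ be the posteriors given $Y$ and given $(Y,Y',A)$, with means $\bar\theta$ and $\bar\theta'$. Put
\[
\xi=\Theta-\bar\theta,\qquad x=\frac{s\|\xi\|^2}{mr},\qquad W=A\xi+G'.
\]
Then $0\le x\le C$ and $\E x=s$. With $\phi$ the standard normal density on $\R^b$, set
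\[
\iota=\log\phi(G')-\log\int\phi(W-A(\vartheta-\bar\theta))\,\pi(d\vartheta).
\]
This is the difference of the information densities of $(Y,Y')$ and $Y$. Given $A$ with $\|A\|\le C$, it has mean $\Inf(Q+A^\top A)-\Inf(Q)$ and variance $O(r)$, with a constant depending on $L$.

\emph{A lower bound on $\iota$.} Let $\cN=\{\vartheta:\<\xi,\vartheta-\bar\theta\>\le2\eta r\}$. Condition on $(\Theta,Y,W)$ and average over $A$. For fixed $\vartheta\in\cN$, the vector $A(\vartheta-\bar\theta)$ is isotropic Gaussian with mean $\gamma W$, where
\[
\gamma=\frac{s\<\xi,\vartheta-\bar\theta\>}{mr(1+x)}\le C\eta .
\]
So the conditional mean of $\phi(W-A(\vartheta-\bar\theta))$ is a centered isotropic Gaussian density evaluated at $(1-\gamma)W$. Maximizing over its variance bounds it by
\[
\big(2\pi e(1-C\eta)^2\|W\|^2/b\big)^{-b/2}.
\]
Restricting the integral in $\iota$ to $\cN$ multiplies it by $\pi'(\cN)$. Also, $W\sim\normal(0,(1+x)I_b)$ given $(\Theta,Y)$. Markov's inequality and the law of large numbers therefore show that, with probability $1-o(1)$,
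\begin{equation}\label{eq:iota}
\iota\ge\tfrac b2\log(1+x)-C\eta b+\log\pi'(\cN).
\end{equation}
Fix $A$ that satisfies the two norm bounds and for which \eqref{eq:iota} has conditional probability $1-o(1)$. All these estimates are uniform in $Q$.

\emph{Conclusion.} Suppose the first alternative of the lemma fails, so that $\E\|\bar\theta'-\bar\theta\|^2<\zeta r$. Since $\|\xi\|^2\le Cr$, the event $\<\xi,\bar\theta'-\bar\theta\>\le\eta r$ has probability at least $1-C\zeta/\eta^2$. On this event $\pi'(\cN)\ge\eta/C$, because $\<\xi,\vartheta-\bar\theta\>\ge-Cr$ on the support of $\pi'$. Moreover $\P(x\ge s-\eta)\ge\eta/C$.

Take $\zeta$ to be a small multiple of $\eta^3$; it does not depend on $\kappa$ or $L$. Then, with probability bounded away from zero, \eqref{eq:iota} gives $\iota\ge\frac b2\log\delta-C\eta b$. By Chebyshev's inequality, the mean of $\iota$ obeys the same bound up to $O(\sqrt r)$. Choosing $\eta$ small in terms of $\beta$ proves the lemma.\qed

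\section{Sparse priors at high signal-to-noise ratio (Lemmas \ref{lem:highsnr} and \ref{lem:basis})}\label{app:sparse}

\begin{proof}[Proof of Lemma \ref{lem:highsnr}]
Constants may depend on $B$, $r$ and $\mu$. The observation is equivalent to $Y=\Theta+x^{-1/2}N$ with $N\sim\normal(0,B^{-1})$. Let $S$ be the support of $\Theta$, and set
\[
\ell=x^{-2/5},\qquad \hat S=\{j:|Y_j|>\ell\},\qquad\hat\Theta=H_{\hat S}BY .
\]
The matrix $H_{\hat S}B$ fixes vectors supported on $\hat S$, and $|\Theta_j|\le\ell+x^{-1/2}|N_j|$ for $j\notin\hat S$. So we always have $x\|\hat\Theta-\Theta\|^2\le C(x\ell^2+\|N\|^2)$.

If $\hat S\ne S$, then $\|N\|>x^{1/10}$ or $0<|\Theta_j|\le2\ell$ for some $j$. This has probability $O(\ell)$, and it contributes $O(x\ell^3+\sqrt\ell)=o(1)$ to $x\,\E\|\hat\Theta-\Theta\|^2$. If $\hat S=S$, then $\sqrt x(\hat\Theta-\Theta)=H_SBN$, and the latter vector has covariance $H_S$ given $S$. Hence $xM(xB)\preceq M_\infty(B)+o(1)I$.
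\end{proof}

We use the Gromov--Milman inequality \cite[Chapter 5]{Mec19}. If $O$ is uniform on $SO(r)$ and $f$ is $1$-Lipschitz in the Frobenius norm, then, for a universal constant $C$,
\begin{equation}\label{eq:GM}
\P(|f(O)-\E f(O)|>x)\le Ce^{-rx^2/C}.
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:basis}]
For $\eps=1$ we have $M_\infty(B)=B^{-1}$ and the claim is immediate. Assume $\eps<1$. Constants depend only on $c$ and $\eps$. Let $B=B_s(c)$, whose spectrum lies in $[1,L]$ with $L=e^c$. For $j\notin S$ define
\[
w_j(S)=(I-H_SB)e_j,\qquad K_S=B-BH_SB,\qquad\omega_j(S)=(K_S)_{jj}.
\]
The Schur complement $\omega_j(S)$ is the minimum of $z^\top Bz$ over vectors supported on $S\cup\{j\}$ with $z_j=1$. The minimizer is $w_j(S)$. In particular $1\le\|w_j\|^2\le\omega_j\le L$. Block inversion gives
\begin{equation}\label{eq:block}
H_{S\cup\{j\}}=H_S+\frac{w_jw_j^\top}{\omega_j},\qquad K_{S\cup\{j\}}=K_S-\frac{K_Se_je_j^\top K_S}{\omega_j}.
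\end{equation}

\emph{Step 1: the Schur complements concentrate.} Let the basis consist of the columns of a uniform $O\in SO(r)$. By the variational formula, $\omega_j(S)$ is a $2L^2$-Lipschitz function of $O$. Its mean $\bar\omega(k)$ depends only on $k=|S|$. Average \eqref{eq:block} over the added index $l\notin S\cup\{j\}$ and use $\|K_S\|\le L$. This gives
\[
0\le\bar\omega(k)-\bar\omega(k+1)\le\frac{L^2}{r-k-1}.
\]
Put $\bar\omega=\bar\omega(\lfloor\eps r\rfloor)$. Then $|\bar\omega(k)-\bar\omega|\le C|k-\lfloor\eps r\rfloor|/r$. For $k\le(1+\eps)r/2$ this follows from the last display, and for larger $k$ it follows from boundedness.

From now on $S$ is random, and $w_j,\omega_j$ are evaluated at $S\setminus\{j\}$. By \eqref{eq:GM} and binomial moment bounds, $\E_O\E_S(\omega_j-\bar\omega)^6\le Cr^{-3}$. Sum over the $r^2$ pairs $(j,s)$ and apply Jensen's inequality. We find a basis such that
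\[
\E_S(\omega_j-\bar\omega)^2\le Cr^{-1/3}\qquad\text{for all }j\text{ and }s .
\]
Fix this basis.

\emph{Step 2: an approximate resolvent identity.} By \eqref{eq:block},
\[
H_Se_j=\mathbf 1\{j\in S\}\,w_j/\omega_j,\qquad (I-H_SB)e_j=\mathbf 1\{j\notin S\}\,w_j .
\]
The indicators are independent of $(w_j,\omega_j)$. Put $\gamma_r=(1-\eps)\bar\omega/\eps$ and $J=M_\infty(B)(B+\gamma_rI)-I$. Taking expectations over $S$ gives
\[
Je_j=(1-\eps)\,\E\big[w_j(\bar\omega/\omega_j-1)\big].
\]
For a unit vector $z$, Cauchy--Schwarz now yields
\[
\|J^\top z\|^2\le Cr^{-1/3}(1-\eps)\sum_j\E\<z,w_j\>^2=Cr^{-1/3}\,\E\|(I-BH_S)z\|^2\le Cr^{-1/3}.
\]
Thus $\|M_\infty(B)-(B+\gamma_rI)^{-1}\|\to0$ uniformly in $s$. In particular, $\|M_\infty(B)\|=1/(1+\gamma_r)+o(1)$.

\emph{Step 3: the value of $\gamma_r$.} We have $\Tr(M_\infty(B)B)=\E|S|=\eps r$. Hence every limit point $\gamma$ of the bounded sequence $\gamma_r$ satisfies
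\[
\eps=\int_0^1\frac{e^{cx}}{e^{cx}+\gamma}\,dx=\frac1c\log\frac{e^c+\gamma}{1+\gamma}.
\]
This rearranges to $1/(1+\gamma)=(e^{\eps c}-1)/(e^c-1)$.
\end{proof}

\section{Linearization at the fixed point (Lemma \ref{lem:lin})}\label{app:lin}

Here $r$ is fixed, constants may depend on it, and $o(1)$ refers to $\zeta\to0$. Let $\Gamma=\mathrm{Cov}(\Theta\mid Q^{1/2}\Theta+G)$. The derivative of $M$ at $Q\succ0$ in a symmetric direction $E$ is $-\E[\Gamma E\Gamma]$ \cite{PP09}. So
\[
\Delta(E)=\int_0^1\E[\Gamma E\Gamma]\,dx,\qquad\text{with $\Gamma$ evaluated at }Q=q_*I-xE .
\]
The posterior has density proportional to $\exp(\<h,\vartheta\>-\vartheta^\top Q\vartheta/2)$ with respect to $\mu^{\otimes r}$, where $h=Q\Theta+Q^{1/2}G$. Deleting the off-diagonal entries in row and column $k$ of $Q$ makes $\vartheta_k$ independent of the other coordinates. Since the support is bounded, this changes the log-density by at most $C\|Ee_k\|\le C\sqrt{\zeta E_{kk}}$. Hence $|\Gamma_{ki}|\le C\sqrt{\zeta E_{kk}}$ for $i\ne k$, and so
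\[
|\Gamma_{ki}|\sqrt{E_{ii}}\le C\zeta\sqrt{E_{kk}}\qquad(i\ne k).
\]
Using also $|E_{ij}|\le\sqrt{E_{ii}E_{jj}}$ and $\Gamma_{kk}\le C$, we obtain
\[
(\Gamma E\Gamma)_{kl}=\Gamma_{kk}\Gamma_{ll}E_{kl}+O(\zeta)\sqrt{E_{kk}E_{ll}}.
\]
At $Q=q_*I$ the $\Gamma_{kk}$ are independent copies of $\mathsf v$. By dominated convergence, $\E[\Gamma_{kk}\Gamma_{ll}]=(\E\mathsf v)^2+\mathbf 1\{k=l\}\Var(\mathsf v)+o(1)$. A symmetric matrix with entries bounded in absolute value by $\sqrt{E_{kk}E_{ll}}$ lies between $-r\diag E$ and $r\diag E$. Therefore
\[
-o(1)\diag E\preceq\Delta(E)-(\E\mathsf v)^2E-\Var(\mathsf v)\diag E\preceq o(1)\diag E .
\]
In particular $0\preceq\Delta(E)\preceq C\diag E$. Finally, $\Phi(E)=\varphi(m_*)I-\varphi(m_*I+\Delta(E))$ is a smooth spectral function of $\Delta(E)$. It therefore lies between $(1-o(1))|\varphi'(m_*)|\Delta(E)$ and $(1+o(1))|\varphi'(m_*)|\Delta(E)$. Both claims follow.\qed

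\end{document}
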